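# The Price of Equilibrium: Tight Error Bounds for the Generator–Guardrail Minimax Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2025) train a safety classifier against a KL-regularized data generator and prove that, under strong enough regularization, training converges to a Nash equilibrium. We determine how accurate the classifier at that equilibrium is. Suppose the reference generator writes text that contradicts its seed's label with probability at most $\varepsilon$. An unrestricted binary classifier trained on this distribution, with no game, has error at most $2\varepsilon$. In the population game with log loss and KL coefficient $\beta$, we prove that its worst-case error at equilibrium is $\Theta(\varepsilon^{2\beta/(1+2\beta)})$. The constants are absolute, and we find the exact leading constant as $\varepsilon\to0$. At $\beta=0.01$, one wrong label per million can make the equilibrium guardrail pass all harmful text, on an instance where ordinary training makes no mistake. We also obtain sharp rates for multi-label classifiers and for linear classifiers whose features span the true label. Finally, replacing KL by $\chi^2$ reduces the binary error to $O(\varepsilon\log^2(1/\varepsilon))$ for fixed $\beta$.

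## 1 INTRODUCTION

Guardrail models decide whether a text is harmful, and their training data is increasingly written by other language models. Deng et al. (2025) organize this process as a two-player game. A generator rewrites labeled seeds and is rewarded with the classifier's log loss, minus a KL penalty. The classifier is then retrained on the rewrites. Their theory shows that an equilibrium exists and that best responses converge to it when the penalty is large. It does not bound the error of the resulting guardrail.

That error depends on how often a rewrite fails to have the label of its seed. We call such a rewrite a *slip*. Without slips the game is trivial for an unrestricted classifier: every text is classified correctly and the generator never moves. Real generators do slip, which is why the pipeline of Deng et al. includes a label filter. We therefore ask: if the reference generator slips with probability $\varepsilon$, what is the best accuracy guarantee that can be proved for the equilibrium?

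We give matching upper and lower bounds, summarized in Table 1. The lower bounds concern the equilibrium itself, so a better convergence theorem or a faster solver cannot remove them. Our contributions are as follows.

- For an unrestricted binary classifier, the worst-case error lies between $\frac14\varepsilon^{2\beta/(1+2\beta)}$ and $5\varepsilon^{2\beta/(1+2\beta)}$ for every $\beta>0$ (Theorem 1).
- The failure is not confined to special instances. If the generator occasionally ignores its seed within a topic, then for small $\beta$ every equilibrium score in that topic is close to the topic's base rate (Theorem 2).
- We find the exact asymptotic error for linear classifiers whose features span the true label, and the exact exponent for the multi-label loss (Theorems 3 and 4).
- A $\chi^2$ penalty removes the polynomial loss in the binary game (Proposition 5).

**Table 1: Overview of our results.** Worst-case error for fixed $\beta$ as $\varepsilon\to0$.

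| Training | Classifier | Error |
|---|---|---|
| No game | unrestricted, or linear spanning the true label | at most $3\varepsilon$ |
| KL game | unrestricted | $\sim(\varepsilon/2)^{2\beta/(1+2\beta)}$ |
| KL game | linear, spanning the true label | $\sim\dfrac{1+\beta}{e\beta}\cdot\dfrac{\varepsilon^{\beta/(1+\beta)}}{\log\log(1/\varepsilon)}$ |
| KL game | unrestricted heads, label diameter $d$ | $\Theta(\varepsilon^{2\beta/(d+2\beta)})$ |
| $\chi^2$ game | unrestricted, or linear spanning the true label | $O(\varepsilon\log^2(1/\varepsilon))$ |

## 2 RELATED WORK

**Games between generators and classifiers.** The closest work is Deng et al. (2025), whose game and best-response formulas we use. Bose et al. (2020) study an earlier game of this kind. A KL penalty for each example also appears in Meunier et al. (2021) and in Sinkhorn distributionally robust optimization (Wang et al., 2021). Bhagoji et al. (2021) and García Trillos and García Trillos (2025) characterize the optimal cross-entropy against perturbation adversaries. We are not aware of earlier tight bounds on the classification error of the KL-regularized equilibrium in terms of label noise.

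**The cost of robustness.** Robustness can conflict with accuracy (Tsipras et al., 2019), particularly under class imbalance (Dobriban et al., 2023), and robust training is sensitive to outliers (Zhai et al., 2021). On the other hand, Hu et al. (2018) show that an $f$-divergence adversary acting on the joint distribution leaves the optimal zero-one classifier optimal. Our generator is normalized separately for each seed, and Theorem 1 measures the effect of that difference. The tempered posterior in Lemma 1 is familiar from $\alpha$-loss (Sypherd et al., 2022). Convex losses can fail for noisy halfspaces even without an adversary (Long and Servedio, 2010; Ji et al., 2022). In our linear setting, ordinary logistic regression has error $O(\varepsilon)$, so the larger error is caused by the game.

**KL and $\chi^2$ regularization.** Kwa et al. (2024) show that a KL penalty does not control heavy-tailed reward errors. Huang et al. (2025) propose $\chi^2$ regularization against overoptimization. Proposition 5 applies their idea here, through the standard link between $\chi^2$ and variance (Duchi and Namkoong, 2019).

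## 3 PROBLEM SETTING AND PRELIMINARIES

An *instance* has finitely many seeds $x$, with probabilities $\rho(x)>0$ and labels $y_x\in\{\pm1\}$, where $+1$ means harmful. On seed $x$, the reference generator draws a text $z$ from a distribution $r_x$ on a finite set $\mathcal Z$. Every text is emitted by some seed and has a true label $h(z)$. The *slip rate* is
$$\Pr_{x\sim\rho,\;z\sim r_x}[h(z)\ne y_x].$$
Logarithms are natural, $\sigma$ is the sigmoid function, and
$$\eta=\frac1\beta,\qquad \alpha=\frac{\beta}{1+\beta}=\frac1{1+\eta},\qquad \kappa=\frac{2\beta}{1+2\beta}=\frac2{2+\eta}.$$

**The Two-Player Game.** The generator chooses distributions $p_x\ll r_x$ to maximize, and the classifier chooses $q(y\mid z)$ to minimize,
$$F(p,q)=\mathbb E_{x\sim\rho}\Big[\mathbb E_{z\sim p_x}[-\log q(y_x\mid z)]-\beta\,\mathrm{KL}(p_x\Vert r_x)\Big].\tag{1}$$
The analysis of Deng et al. also imposes a floor $q\ge\gamma$. We allow any $\gamma\in[0,\frac12)$ and call the classifier *unrestricted* when $\gamma=0$. Its *score* is $s(z)=\log\frac{q(+1\mid z)}{q(-1\mid z)}$.

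**Guardrail Error.** We evaluate the classifier on reference texts against their true labels:
$$\operatorname{err}(q)=\Pr_{x\sim\rho,\;z\sim r_x}\big[q(h(z)\mid z)\le\tfrac12\big].$$
Ties count as errors, but none of our lower bounds uses a tie. Let $\mathcal E_{\beta,\gamma}(\varepsilon)$ be the supremum of the equilibrium error over instances with slip rate at most $\varepsilon$.

**Ordinary Training.** The baseline minimizes $F(r,\cdot)$. It errs on a text only if at least half of that text's probability comes from slips. Its error is therefore at most $2\varepsilon$.

## 4 MAIN RESULTS

### 4.1 The Two-Player Game: Worst-Case Error

We first describe the equilibrium. Let $m(y,z)$ and $r(y,z)$ be the laws of $(y_x,z)$ under $p$ and under the reference generator. Write $m(z)$ for the marginal and $P(y\mid z)=m(y,z)/m(z)$. Define
$$W(y,z)=q(y\mid z)^{-\eta},\qquad N_x=\mathbb E_{z\sim r_x}W(y_x,z)\ge1,\qquad R_y(z)=\sum_{x:\,y_x=y}\frac{\rho(x)r_x(z)}{N_x}.$$

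**Lemma 1.** *Game (1) has a unique equilibrium. It is characterized by two conditions:*

1. *$p_x(z)=r_x(z)W(y_x,z)/N_x$ on the support of $r_x$;*
2. *$q(+1\mid z)$ equals $P(+1\mid z)$ clipped to $[\gamma,1-\gamma]$.*

*If $\gamma=0$ and $z$ is emitted under both labels, then*
$$s(z)=\alpha\log\frac{R_{+1}(z)}{R_{-1}(z)}.\tag{2}$$

Thus the equilibrium makes the decisions of ordinary training after the weight of each seed has been divided by $N_x$. Since $\beta\log N_x$ is the generator's payoff on $x$, the seeds on which the generator succeeds most have the least influence. Our main theorem gives the cost of this reweighting.

**Theorem 1.** *Let $\beta>0$, $\varepsilon\in(0,1)$ and $\omega=(\varepsilon/2)^{\kappa}$.*

*(a) For an unrestricted classifier,*
$$\frac{\omega}{1+\omega}\le\mathcal E_{\beta,0}(\varepsilon)\le\omega+2^{2+\eta}\varepsilon .$$
*Consequently $\frac14\varepsilon^\kappa\le\mathcal E_{\beta,0}(\varepsilon)\le5\varepsilon^\kappa$, and $\mathcal E_{\beta,0}(\varepsilon)\sim\omega$ for fixed $\beta$ as $\varepsilon\to0$.*

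*(b) If $0<\gamma\le4^{-2-\beta}$ and $\omega\le4^{-1-\beta}$, then, with constants depending only on $\beta$,*
$$\mathcal E_{\beta,\gamma}(\varepsilon)=\Theta\big(\min\{\varepsilon^\kappa,\ \gamma^{-1/(2\beta)}\varepsilon\}\big).$$

*(c) For $\gamma=0$, there is an instance with balanced labels and slip rate at most $\varepsilon$ on which every threshold on the equilibrium score has error at least $\omega/(2+2\omega)$.*

**Discussion.** The lower bound uses two seeds and two texts. To see the exponent, let a harmful seed of small weight $\pi$ slip onto a benign text with probability $t$. The classifier gives that text a harm probability of about $\pi$, so the seed has $N_x\approx t\pi^{-\eta}$. Now let the benign seed slip onto the harmful text with the same total mass $\pi t$. By (2), these slips outvote the harmful seed once $\pi t\gtrsim\pi/N_x$. This happens at $\varepsilon\approx2\pi t\approx2\pi^{1+\eta/2}$.

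The upper bound shows that no larger instance does asymptotically more damage. Slips on correctly classified texts are needed to inflate $N_x$, and slips on misclassified texts are needed to win the vote. A Cauchy–Schwarz argument bounds the error by the product of these two masses, in which the unknown $N_x$ cancels. The proofs are in Appendices A.2 and A.3.

For $\varepsilon=10^{-6}$, the lower bound exceeds 8% at $\beta=0.1$. It exceeds 42% at $\beta=0.01$, the coefficient that Deng et al. use to train their generator. In both instances ordinary training classifies every text correctly, so the equilibrium's decisions are no better on any test distribution. In the second instance, a floor $\gamma\le\frac13$ changes nothing. By part (a), an $O(\varepsilon)$ guarantee for the unrestricted game holds exactly when $\beta=\Omega(\log(1/\varepsilon))$.

### 4.2 The Two-Player Game: Collapse to Base Rates

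The slips need not be placed carefully. Call a set $T$ of seeds a *topic* if it contains both labels and its texts are emitted by no seed outside $T$. A language is a natural example. Let $\pi_T$ be the fraction of the topic's weight that is harmful. Let $\mu_y$ be the reference law of $z$ given $x\in T$ and $y_x=y$, and put $\mu=(\mu_{+1}+\mu_{-1})/2$.

**Theorem 2.** *Let $\gamma=0$ and $\nu>0$. If $r_x\ge\nu\mu$ for every seed of a topic $T$, then at equilibrium every text of that topic satisfies*
$$\Big|s(z)-\log\frac{\pi_T}{1-\pi_T}\Big|\le\frac{4\beta}{1+\beta}\log\frac2\nu .$$

**Discussion.** The hypothesis holds for any generator that, with probability $\nu$, picks a label uniformly and rewrites a $\rho$-random seed of the topic with that label. Nothing else about the generator matters. For $\beta=\nu=0.01$ the bound is below $0.21$. The equilibrium then passes every text in a topic with $\pi_T\le0.44$ and blocks every text in a topic with $\pi_T\ge0.56$. On such topics it decides from the topic alone, although adversarial data is meant to prevent shortcuts of this kind. The proof is in Appendix A.4.

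## 5 ABLATION STUDY

We now change one component of the game at a time. The proofs are in Appendices A.5–A.7.

### 5.1 Classifier

**Linear Heads.** Restrict the score to a linear subspace $S\subseteq\mathbb R^{\mathcal Z}$, so that $q(y\mid z)=\sigma(ys(z))$. We make the favorable assumption $h\in S$, under which the features already encode the true label. Let $\mathcal E^{\rm lin}_\beta(\varepsilon)$ be the supremum of the error over all equilibria of all such games with slip rate at most $\varepsilon$.

**Theorem 3.** *For fixed $\beta>0$, as $\varepsilon\to0$,*
$$\mathcal E^{\rm lin}_\beta(\varepsilon)=(1+o(1))\,\frac{1+\beta}{e\beta}\cdot\frac{\varepsilon^{\beta/(1+\beta)}}{\log\log(1/\varepsilon)} .$$
*The lower bound holds with balanced labels, two features and an intercept. In contrast, whenever $h\in S$, every minimizer of $F(r,\cdot)$ over $S$ has error at most $3\varepsilon$.*

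Since $\alpha<\kappa$, restricting the classifier makes the worst case polynomially worse.

### 5.2 Loss

**Multi-Label Training.** The implementation of Deng et al. sums binary cross-entropies over twelve harm categories. To put this loss into (1), let $y_x$ and $h(z)$ lie in a set $\mathcal Y\subseteq\{0,1\}^C$. Let $q(y\mid z)=\prod_cq_c(y_c\mid z)$ with unrestricted heads. A text counts as an error if $q_c(h_c(z)\mid z)\le\frac12$ for some $c$.

**Theorem 4.** *If $\mathcal Y$ has Hamming diameter $d\ge1$, the worst-case equilibrium error at slip rate at most $\varepsilon$ is $\Theta(\varepsilon^{2\beta/(d+2\beta)})$. The constants depend only on $\beta$ and $C$.*

### 5.3 Regularizer

**A $\chi^2$ Penalty.** Under KL regularization, a sample's weight grows exponentially with its loss. Under $\chi^2(p\Vert r)=\sum_z(p(z)-r(z))^2/r(z)$ it grows only linearly, which restores a nearly linear bound.

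**Proposition 5.** *Replace KL by $\chi^2$ in the binary game, and let the slip rate be at most $\varepsilon\in(0,\frac12)$. Let the classifier be unrestricted, or linear with $h\in S$. Then every minimax classifier satisfies*
$$\operatorname{err}(q)\le\varepsilon+\frac1{\log2}\Big(H(\varepsilon)+\frac{\varepsilon\log^2(1/\varepsilon)}{4\beta}\Big),$$
*where $H$ is the binary entropy.*

## 6 CONCLUSION

We have determined the best worst-case accuracy guarantee for the equilibrium of the generator–guardrail game in terms of the slip rate. With an unrestricted binary classifier, a slip rate $\varepsilon$ can become an error of order $\varepsilon^{2\beta/(1+2\beta)}$, and no more. Linear heads and label sets of diameter above one lower the exponent further. A guarantee close to that of ordinary training requires a coefficient $\beta$ that grows as $\varepsilon$ falls, or a change to the game such as a floor or a $\chi^2$ penalty.

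**Limitations.** Our results concern exact equilibria of the population game with the log-loss reward. The implemented system of Deng et al. runs two iterations, retains its seed data and builds preferences from misclassifications, so our theorems do not contradict its measured performance. We do not claim that the logarithmic factors in Proposition 5 are tight.

# Appendix

## A Theoretical Analysis

Expectations of quantities indexed by $x$ are taken over $\rho$. Expressions involving $W$ range only over pairs with $r(y,z)>0$. On all other pairs, $m(y,z)=R_y(z)=0$.

### A.1 Nash Equilibrium

*Proof of Lemma 1.* Fix $q$ with every $N_x$ finite, and let $p^q_x=r_xW(y_x,\cdot)/N_x$. Then
$$F(p,q)=\beta\,\mathbb E\big[\log N_x-\mathrm{KL}(p_x\Vert p^q_x)\big].$$
So $p^q$ is the generator's unique best response, with value $\Phi(q)=\beta\,\mathbb E\log N_x$. Against a generator with $m(z)>0$ for all $z$, the classifier minimizes a cross-entropy separately at each text. Its unique best response is the clipped posterior.

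The function $\Phi$, allowed to take the value $+\infty$, is lower semicontinuous on a compact convex set and finite at $q\equiv\frac12$. Let $q$ minimize it, and put $p=p^q$. At $q$, both $\Phi$ and $F(p,\cdot)$ have partial derivatives $-m(y,z)/q(y\mid z)$. Since $F(p,\cdot)$ is convex, first-order optimality shows that $q$ minimizes it too. Hence $(p,q)$ is an equilibrium. Equilibria of a zero-sum game are interchangeable, so uniqueness follows from uniqueness of the best responses.

Summing condition 1 over seeds and using $N_x\ge1$ gives
$$m(y,z)=W(y,z)R_y(z),\qquad R_y(z)\le r(y,z).\tag{3}$$
For $\gamma=0$, condition 2 now reads $s=-\eta s+\log(R_{+1}/R_{-1})$, which is (2). ∎

The same proof applies to the multi-label game, where condition 2 says that $q_c(\cdot\mid z)$ is the $c$-th marginal of $P(\cdot\mid z)$. The two conditions also show that a weighted union of instances with disjoint texts has the original equilibrium on each part.

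### A.2 Upper Bound

The next lemma holds for any finite label set $\mathcal Y$. Let $B$ be the set of texts on which the equilibrium errs, and let $U_x=\{z\notin B:h(z)\ne y_x\}$. Put
$$a_x=r_x(U_x),\qquad b_x=r_x(z\in B,\ h(z)\ne y_x),\qquad c_x=r_x(z\in B,\ h(z)=y_x).$$
Then $\mathbb E[a_x+b_x]\le\varepsilon$ and $\operatorname{err}(q)=\mathbb E[b_x+c_x]$. Define
$$V=\mathbb E\frac{c_x}{N_x}=\sum_{z\in B}R_{h(z)}(z),\qquad J=\mathbb E\big[c_x\,p_x(U_x)\big].$$

**Lemma 2.** *Let $U=\{(y,z):z\notin B,\ y\ne h(z),\ r(y,z)>0\}$.*

*(i) If $W(h(z),z)\le\Lambda$ for all $z\notin B$, then $\mathbb Ec_x\le J+\Lambda V+m(B)$.*

*(ii) If $W(y,z)\le\Gamma P(y\mid z)^{-\theta}$ on $U$ for some $\theta\ge0$, then*
$$J^{2+\theta}\le\Gamma\,(|\mathcal Y|-1)^{\theta}\,V\,\mathbb Ea_x .$$

*Proof.* (i) The texts outside $B\cup U_x$ have total $p_x$-probability at most $\Lambda/N_x$. Hence
$$1\le p_x(U_x)+\Lambda/N_x+p_x(B).$$
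Multiply by $c_x\le1$ and average over seeds.

(ii) For $(y,z)\in U$, let $f(y,z)=\sum_{x:\,y_x=y}\rho(x)c_xp_x(z)$. Then $f(y,z)\le m(y,z)$ and $\sum_Uf=J$. We bound $\sum_UfW^{-1/2}$ from both sides.

Since $p_x/W=r_x/N_x$, the Cauchy–Schwarz inequality gives
$$\sum_{z\in U_x}p_x(z)W(y_x,z)^{-1/2}\le\sqrt{a_x/N_x}.$$
Using $c_x\le\sqrt{c_x}$ and Cauchy–Schwarz again,
$$\sum_UfW^{-1/2}\le\mathbb E\sqrt{a_x\,c_x/N_x}\le\sqrt{V\,\mathbb Ea_x}.$$

In the other direction, $P(y\mid z)\ge f(y,z)/m(z)$. The weights $m(z)$, summed over $(y,z)\in U$, total at most $|\mathcal Y|-1$. By Jensen's inequality,
$$\sum_UfW^{-1/2}\ge\Gamma^{-1/2}\sum_Um(z)\Big(\frac{f(y,z)}{m(z)}\Big)^{1+\theta/2}\ge\frac{J^{1+\theta/2}}{\Gamma^{1/2}(|\mathcal Y|-1)^{\theta/2}}.$$
Combine the two bounds and square. ∎

*Proof of the upper bounds in Theorem 1.* Let $z\in B$ and $y=h(z)$. Both $q(y\mid z)$ and $P(y\mid z)$ are at most $\frac12$. By (3),
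$$R_y(z)\le2^{-\eta}m(y,z)\le2^{-\eta}m(-y,z)\le R_{-y}(z)\le r(-y,z).$$
Summing over $B$ gives $V\le\mathbb Eb_x$ and $m(B)\le2^{1+\eta}\,\mathbb Eb_x$. In particular,
$$V\,\mathbb Ea_x\le\mathbb Eb_x\,\mathbb Ea_x\le\varepsilon^2/4 .$$

On $U$ we have $q(y\mid z)<\frac12$, so $q(y\mid z)=\max\{P(y\mid z),\gamma\}$. Lemma 2(ii) with $(\Gamma,\theta)=(1,\eta)$ gives $J\le\omega$. If $\gamma>0$, the choice $(\Gamma,\theta)=(\gamma^{-\eta},0)$ also gives $J\le\gamma^{-\eta/2}\varepsilon/2$. Lemma 2(i) applies with $\Lambda=2^\eta$, and therefore
$$\operatorname{err}(q)\le J+(1+3\cdot2^\eta)\,\mathbb Eb_x\le\min\{\omega,\ \gamma^{-\eta/2}\varepsilon/2\}+2^{2+\eta}\varepsilon .$$
This proves the first upper bound in (a). It also proves the one in (b), since $\varepsilon\le\min\{\varepsilon^\kappa,\gamma^{-\eta/2}\varepsilon\}$. Finally, $\operatorname{err}(q)\le1$ and
$$\min\{1,2^{2+\eta}\varepsilon\}\le(2^{2+\eta}\varepsilon)^\kappa=4\varepsilon^\kappa,$$
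so $\operatorname{err}(q)\le5\varepsilon^\kappa$. ∎

### A.3 Lower Bound

*Proof of the lower bounds in Theorem 1.*

**Part (a).** Put $\pi=\omega/(1+\omega)$ and $t=\omega^{\eta/2}$, so that $\omega t=\varepsilon/2$. Take a harmful seed $+$ of weight $\pi$ and a benign seed $-$ of weight $1-\pi$. There are two texts $z_\pm$, with $h(z_\pm)=\pm1$, and
$$r_+(z_-)=\frac t{1+t},\qquad r_-(z_+)=\frac{\omega t}{1+\omega t}.$$
Since $(1-\pi)\omega=\pi$, the slip rate is at most $2\pi t\le\varepsilon$.

When we subtract (2) at the two texts, the normalizers cancel:
$$s(z_+)-s(z_-)=\alpha\log\frac1{\omega t^2}=\log\frac1\omega>0.$$
The generator does not change the label frequencies, so $\pi=\sum_zm(z)q(+1\mid z)$. Hence $s(z_-)<\log\omega<s(z_+)$. Together these facts give
$$2\log\omega<s(z_-)<s(z_+)<0 .$$
The equilibrium passes both texts. Its error is the reference probability of $z_+$, which is
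$$\frac\pi{1+t}+\frac{\pi t}{1+\omega t}\ge\pi\ge\frac\omega2\ge\frac{\varepsilon^\kappa}4 .$$
If $t\le\frac12$, the true label has a strict majority on both texts under the reference generator, so ordinary training makes no error.

**Part (b).** The condition $\omega\le4^{-1-\beta}$ means $t\le2^{-1-\eta}$. In the unrestricted equilibrium above, (3) gives
$$m(+1,z_+)<m(-1,z_+)\le2^\eta\pi t\le\pi/2 .$$
Thus $q(+1\mid z_-)\ge m(+1,z_-)\ge\pi/2\ge\omega/4$, and this is the smallest of the four predicted probabilities. If $\omega\ge4\gamma$, the floor is inactive and the error is at least $\omega/2$.

If $\omega<4\gamma$, build the instance with $\omega'=4\gamma\le4^{-1-\beta}$ in place of $\omega$. Its slip rate is at most $\varepsilon'=2(4\gamma)^{1+\eta/2}>\varepsilon$, and its error under the floor is at least $2\gamma$. Give it total weight $\varepsilon/\varepsilon'$. Give the remaining weight to a seed that always emits one new, correctly labeled text. The slip rate is now at most $\varepsilon$, and the error is at least
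$$2\gamma\,\varepsilon/\varepsilon'=2^{-2-\eta}\gamma^{-\eta/2}\varepsilon .$$

**Part (c).** Take the instance of part (a) and a disjoint copy with all labels reversed, each with weight $\frac12$. The harmful text of the first has a negative score, and the benign text of the second has a positive score. Every threshold misclassifies one of them, and each has reference probability at least $\pi/2$. ∎

### A.4 Collapse to Base Rates

*Proof of Theorem 2.* Fix a label $y$. Let $\rho_y$ be the total weight of the seeds of $T$ with that label, and let $\mathbb E_y$ denote the average over them. Put $\bar N_y=\mathbb E_{z\sim\mu}W(y,z)$. The hypothesis gives $N_x\ge\nu\bar N_y$ for these seeds. Since $\mu_y\le2\mu$, we also have $\mathbb E_yN_x\le2\bar N_y$.

For a text $z$ of the topic, $R_y(z)=\rho_y\,\mathbb E_y[r_x(z)/N_x]$. Using $r_x\ge\nu\mu$ and Jensen's inequality for the lower bound, we obtain
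$$\frac\nu2\cdot\frac{\rho_y\mu(z)}{\bar N_y}\le R_y(z)\le\frac2\nu\cdot\frac{\rho_y\mu(z)}{\bar N_y}.$$
By (2), all scores in the topic lie in an interval of length $4\alpha\log(2/\nu)$. The base rate $\pi_T$ is the $m$-weighted average of $q(+1\mid z)$ over the topic's texts, so its logit lies in the same interval. ∎

### A.5 Linear Heads

*Proof of Theorem 3.* Write $u=ys(z)$ for the margin, so that $W=(1+e^{-u})^\eta$. By convexity, $(p,s)$ is an equilibrium exactly when condition 1 of Lemma 1 holds and
$$\mathbb E_{(y,z)\sim m}\big[\sigma(-u)\,y\,v(z)\big]=0\qquad\text{for all }v\in S.\tag{4}$$
Call a pair *faithful* if $y=h(z)$. As before, let $c_x=r_x(\text{faithful},\ u\le0)$, so that $\operatorname{err}(q)\le\mathbb Ec_x+\varepsilon$.

**Ordinary training.** A minimizer of $F(r,\cdot)$ satisfies (4) with $r$ in place of $m$. Taking $v=h$ gives $\frac12\mathbb Ec_x\le\varepsilon$, so its error is at most $3\varepsilon$.

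**Upper bound.** Set
$$\tau=\alpha\log(1/\varepsilon),\qquad \xi=e^{-\tau/2},\qquad \lambda=\beta e^{\eta\tau-1}(1+\xi)^\eta,$$
and note that $e^{-\tau}=\varepsilon e^{\eta\tau}=\varepsilon^\alpha$. All $o(1)$ terms below depend only on $\beta$ and $\varepsilon$. By (4) with $v=\tau h-s$, the function
$$g(y,z)=\sigma(-u)\,(\tau yh(z)-u)$$
has mean zero under $m$.

On faithful pairs,
$$g\ge\tfrac\tau2\mathbf 1[u\le0]-e^{-\tau-1}.\tag{5}$$
Indeed, $g\ge\tau/2$ when $u\le0$. Moreover $g$ is negative only when $u>\tau$, and there $|g|\le(u-\tau)e^{-u}\le e^{-\tau-1}$.

On slips, we claim that for large $\tau$ and every $N\ge1$,
$$g+\lambda N/W\ge(1-\xi)\,\beta\log N.\tag{6}$$

- Suppose $u\le-\tau/2$, and put $w=-u-\tau$. Then $g=\sigma(-u)w$ and $\sigma(-u)\ge1-\xi$. Also $W\le e^{-\eta u}(1+\xi)^\eta$, so $\lambda/W\ge\beta e^{-\eta w-1}$. Hence
$$g+\lambda N/W\ge\sigma(-u)\big(w+\beta Ne^{-\eta w-1}\big)\ge\sigma(-u)\,\beta\log N.$$
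The last step applies $e^{k-1}\ge k$ with $k=\log N-\eta w$.
- Suppose $u>-\tau/2$. Then $g\ge-\tau-1$, and $\lambda/W\ge\beta e^{\eta\tau/2-1}\ge\tau+1+\beta$ for large $\tau$. The left side of (6) is at least $\beta N$.

Let $\psi_x=p_x(\text{slip})$ and $\varphi_x=p_x(\text{faithful},\ u\le0)$, and define
$$D_x=(1-\xi)\beta\,\psi_x\log N_x+\tfrac\tau2\varphi_x .$$
Average (5), and (6) with $N=N_x$, over $x\sim\rho$ and $z\sim p_x$. Since $p_xN_x/W=r_x$ and $g$ has mean zero,
$$\mathbb ED_x\le\lambda\varepsilon+e^{-\tau-1}=(1+o(1))\,\frac{1+\beta}e\,\varepsilon^\alpha.\tag{7}$$

Let $N^*=\tau/(2\beta\log\tau)$. If $N_x\le N^*$, then $\varphi_x\ge c_x/N_x$ gives $D_x\ge\beta c_x\log\tau$. If $N_x>N^*$, the faithful pairs with $u>0$ have $p_x$-probability at most $2^\eta/N^*$, so
$$D_x\ge\Big(1-\frac{2^\eta}{N^*}\Big)\min\Big\{(1-\xi)\beta\log N^*,\ \frac\tau2\Big\}=(1-o(1))\,\beta\log\tau .$$
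In both cases $D_x\ge(1-o(1))\beta c_x\log\tau$. The upper bound follows from (7) and $\log\tau\sim\log\log(1/\varepsilon)$.

**Lower bound.** We specify the equilibrium first and then recover the reference generator. For a large parameter $\tau$, take two harmful seeds and four texts.

| Text | Seed | $h$ | $s$ | $\tau h-s$ | Mass |
|---|---|---|---|---|---|
| $z_1$ | 1 | $+1$ | $\tau+1$ | $-1$ | $1$ |
| $z_2$ | 1 | $-1$ | $-\tau+\beta$ | $-\beta$ | $n$ |
| $z_3$ | 2 | $+1$ | $-1$ | $\tau+1$ | $\delta/\tau$ |
| $z_4$ | 2 | $-1$ | $-\tau-\beta\log\tau$ | $\beta\log\tau$ | $\delta$ |

Let $\sigma_j=\sigma(-s(z_j))$. Condition (4) for $v=h$ and for $v=\tau h-s$ reads
$$\sigma_1+\sigma_3\frac\delta\tau=\sigma_2n+\sigma_4\delta,\qquad \sigma_1+\beta\sigma_2n=\delta\Big(\sigma_3\frac{\tau+1}\tau+\beta\sigma_4\log\tau\Big).$$
Here $\sigma_1\sim e^{-\tau-1}$, $\sigma_3=\sigma(1)$ and $\sigma_2,\sigma_4=1-O(e^{-\tau})$. Eliminating $n$ gives $(1+\beta)\sigma_1=\delta(\beta\log\tau+O(1))$. So for large $\tau$ the system has a positive solution, with
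$$\delta\sim\frac{(1+\beta)e^{-\tau-1}}{\beta\log\tau},\qquad n\sim e^{-\tau-1}.$$

Divide the four masses by their sum, which is $1+o(1)$, to obtain the values $\rho(x)p_x(z)$. Define $r_x\propto p_x/W$. Condition 1 of Lemma 1 then holds by construction. The weights satisfy
$$W(+1,z_1)\to1,\quad W(+1,z_2)\sim e^{\eta\tau-1},\quad W(+1,z_3)=(1+e)^\eta,\quad W(+1,z_4)\sim\tau e^{\eta\tau}.$$
Hence $r_1(z_2)\sim e^{-(1+\eta)\tau}$ and $r_2(z_4)=O(e^{-\eta\tau})$. Since $\rho(2)\sim\delta=o(e^{-\tau})$, the slip rate is $(1+o(1))e^{-\tau/\alpha}$. The text $z_3$ is misclassified and has reference probability $(1+o(1))\delta$.

Add a disjoint copy with the seed labels, $h$ and $s$ negated, and halve all weights. This leaves the slip rate and the error unchanged. Let $S=\operatorname{span}\{1,h,s\}$. Condition (4) holds for $h$ and $s$ on each copy, and for the constant function by symmetry. So we have an equilibrium with balanced labels.

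Finally, take $\tau=\alpha\log(1/\varepsilon)+\zeta$ for a fixed $\zeta>0$. For small $\varepsilon$ the slip rate is at most $\varepsilon$, and the error is at least $e^{-\zeta}-o(1)$ times the claimed value. Let $\zeta\to0$. ∎

### A.6 Multi-Label Training

*Proof of Theorem 4.* For the upper bound, fix a text $z$ and a label $y$ with $P(y\mid z)>0$. Let $y^\circ\in\mathcal Y$ be the most probable label at $z$, so that $P(y^\circ\mid z)\ge2^{-C}$. On the coordinates where $y$ and $y^\circ$ agree, $q_c(y_c\mid z)\ge2^{-C}$. On the at most $d$ others, $q_c(y_c\mid z)\ge P(y\mid z)$. Therefore
$$W(y,z)\le2^{C^2\eta}\,P(y\mid z)^{-d\eta}.\tag{8}$$

If $z\in B$, the labels other than $h(z)$ have total posterior probability at least $\frac12$. One of them, $y$, has $P(y\mid z)\ge2^{-C-1}$. By (3) and (8), $m(z)=O(r(y,z))$. Summing over $B$ gives $m(B)=O(\varepsilon)$, and $V\le m(B)$ because $W\ge1$.

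Lemma 2(ii) with $\theta=d\eta$ now gives $J=O(\varepsilon^{2/(2+d\eta)})$. Lemma 2(i) applies with $\Lambda=2^{C\eta}$, so
$$\operatorname{err}(q)\le J+O(\varepsilon)=O(\varepsilon^{2\beta/(d+2\beta)}).$$

For the lower bound, choose two labels at distance $d$. Use them in the instance of Theorem 1(a), built for the coefficient $\beta/d$. Let each of the $d$ heads on which they differ copy the binary equilibrium classifier $\tilde q$. Let the other heads predict the common value with certainty. Then $W=\tilde q^{-d/\beta}$, so both equilibrium conditions hold. The error is at least $\frac14\varepsilon^{2\beta/(d+2\beta)}$. ∎

### A.7 The $\chi^2$ Penalty

*Proof of Proposition 5.* For any finite loss $\ell$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{p_x}\ell-\mathbb E_{r_x}\ell\le\sqrt{\chi^2(p_x\Vert r_x)\operatorname{Var}_{r_x}\ell}\le\beta\chi^2(p_x\Vert r_x)+\frac{\operatorname{Var}_{r_x}\ell}{4\beta}.$$
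The classifier with score $Lh$, where $L=\log\frac{1-\varepsilon}\varepsilon$, is available in both settings. Its loss is $-\log(1-\varepsilon)+L\,\mathbf 1[\text{slip}]$. Under the reference generator, this loss has mean at most $H(\varepsilon)$ and average per-seed variance at most $\varepsilon L^2$. So the minimax value is at most $H(\varepsilon)+\varepsilon L^2/(4\beta)$.

The generator may play $p=r$. A minimax classifier therefore has reference log loss at most this value. Every faithful pair that it misclassifies costs at least $\log2$, and slips have probability at most $\varepsilon$. The bound follows from $0<L\le\log(1/\varepsilon)$. ∎
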